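# Active Imitation Learning of Linear Policies with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Active imitation learning reduces to i.i.d. active learning, so its value depends on having an i.i.d. learner that needs few queries under every state distribution. For linear policies with two actions, such a learner is known when queries may be constructed freely, and its cost is nearly linear in the number $d$ of features. We study the case of $k$ actions, with no assumption on the distribution, the margin or the precision of the expert's weights. Our first contribution is a lower bound. Although the policy has only $kd$ parameters, for fixed $k$ every learner needs $\Omega(\min\{1/\epsilon,\,d^{k-3}\})$ queries to reach error $\epsilon$. Our second contribution is an upper bound of $\tilde O(d^{k})\log(1/\epsilon)$ for every fixed $k\ge5$. Exponential savings in $1/\epsilon$ are therefore always available, and the exponent of $d$ lies between $k-3$ and $k$. Our third contribution is an algorithm that uses $d^{O(k)}\log(1/\epsilon)$ queries and runs in polynomial time for fixed $k$.

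## 1 Introduction

Demonstrating whole trajectories is costly for an expert. Active imitation learning tries to lower this cost by asking only for the correct action at selected states. Judah, Fern and Dietterich (2012) reduced this problem to i.i.d. active learning. If the policy class can be learned to error $\epsilon$ with a number of queries logarithmic in $1/\epsilon$, then their algorithm RAIL inherits that exponential saving.

The reduction calls its learner on state distributions generated by intermediate policies. Little can be assumed about these distributions, so a distribution-free learner is needed. The basic class to consider, and the one used in the experiments of Judah et al., consists of linear action classifiers: each of $k$ actions has a linear score, and the highest score wins. A learner that can only query sampled points gains essentially nothing in the worst case, even for $k=2$ (Dasgupta, 2005). A learner that can construct its queries needs only $\tilde O(d)\log(1/\epsilon)$ of them for $k=2$ (Hopkins et al., 2020).

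One might expect to handle $k$ actions by learning each pairwise comparison separately. The obstacle is that the expert reports only the winning action, so a comparison between two actions can be concealed by a third. In this paper we show that the obstacle is real, and we determine its cost up to an additive constant in the exponent of $d$.

Our first contribution (Theorem 1) is a lower bound of $\Omega(\min\{1/\epsilon,d^{k-3}\})$ for fixed $k$. Label complexity therefore stops tracking the number of parameters by five actions at the latest. For imitation with horizon $T$ and regret $\epsilon$, the bound becomes $\Omega(\min\{T^2/\epsilon,d^{k-3}\})$.

Our second contribution (Theorem 2) is a deterministic learner that labels any $n$ points exactly with $(k\log d)^{O(k)}d^{\max\{k,5\}}\log n$ queries. To our knowledge, no bound polynomial in $d$ and $\log n$ was known for general fixed $k$ without margin or precision assumptions.

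Our third contribution (Theorem 3) is a learner with $d^{O(k)}\log n$ queries that runs in polynomial time for fixed $k$. Both learners apply to every policy whose action regions are convex cones.

## 2 Related Work

Recent theory has clarified the cost of expert labels in imitation learning. Foster et al. (2024) show that behavior cloning of a deterministic expert needs about $T/\epsilon$ trajectories, or $T^2/\epsilon$ labels, times the complexity of the class. Li and Zhang (2025) improve on this with per-state queries when mistakes are cheap to recover from. Sekhari et al. (2023) bound the number of queries in terms of a margin and the eluder dimension. We make no recovery or margin assumption.

For two actions, labeling $n$ points with constructed queries is the point location problem. Meiser (1993) gave a bound of $\mathrm{poly}(d)\log n$. Kane et al. (2018) introduced Forster transforms to the problem, and Hopkins et al. (2020) obtained $O(d\log^2d\,\log(n/\delta))$ queries with failure probability $\delta$. Wang and Dughmi (2026) revisit exponential rates in this query model. The point location algorithms rely on observing the sign of one fixed linear function at every query.

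Work with several regions depends on numerical scale. Goldberg and Marmolejo-Cossío (2021) learn a constant number of convex regions with $\mathrm{poly}(d,\log(1/\epsilon))$ queries, but their $\epsilon$ is a distance, and points near a boundary may all be mislabeled. Other bounds depend on precision or margins (Kwek and Pitt, 1998; Peng et al., 2019; Bressan et al., 2022). Exponential lower bounds are known when the dimension and the number of constraints grow together (Bei et al., 2015; Peng et al., 2019). The usual device is to hide a region at one of many vertices of a polytope. A polytope with $k$ facets has at most $2^k$ vertices, so this device gives no growth in $d$ for fixed $k$. We instead hide a region at an intersection of flags of subspaces, a configuration studied by Ardila and Billey (2007).

Our upper bounds borrow three tools: majority voting with short certificates (Hegedűs, 1995; Hellerstein et al., 1996), determinant-increasing basis exchanges (Awerbuch and Kleinberg, 2008), and Forster transforms combined with perceptron updates (Diakonikolas et al., 2023). The new ingredient is a certificate that respects all the boundaries of a region at once.

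## 3 Problem Setup and Background

We consider Markov decision processes with actions $[k]=\{1,\dots,k\}$, rewards in $[0,1]$ and horizon $T$. The regret of a policy is the expert's expected total reward minus its own. The learner has a simulator that generates trajectories without revealing rewards.

Each state has a feature vector $\phi(s)\in\mathbb R^d$, and the expert plays $f(\phi(s))$. Throughout, $d,k\ge2$. The classifier $f$ is *linear* if $f(x)=\arg\max_a\langle W_a,x\rangle$, with ties going to the smallest index. More generally, $f$ is *conic* if every class $f^{-1}(a)$ is closed under addition and under multiplication by positive scalars. We name the actions so that $f(0)=1$.

A *query* presents any $q\in\mathbb R^d$ and receives $f(q)$. Our upper bounds require this freedom, and our lower bound holds in spite of it. For policies with bias terms, queries must have a positive last coordinate. We can then regard the remaining half-space as one more class whose answers are free, and the upper bounds apply with $k+1$ in place of $k$.

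In the *pool problem*, the learner receives a set $X$ of $n\ge2$ nonzero vectors and must output all their labels. In the *PAC problem*, it draws unlabeled points from an unknown distribution and must output a classifier with error at most $\epsilon$, with probability at least $1-\delta$. We write $N_a(\epsilon,\delta)$ for the number of queries this takes for linear $f$.

We write $\mathrm{cone}(G)$ for the set of nonnegative combinations of $G$. Our learners use a single inference rule: if all of $G$ has label $a$, then so does every nonzero point of $\mathrm{cone}(G)$.

Call a labeling of a finite set *separable* if, for all $a<b$, some linear functional is nonnegative on the points labeled $a$ and negative on those labeled $b$.

**Lemma 1.** *A conic classifier is separable on every finite set.*

*Proof.* Otherwise, by Farkas' lemma, a nontrivial nonnegative combination of points labeled $b$ equals a nonnegative combination of points labeled $a$. The first has label $b$. The second has label $a$, or is zero and has label $1$. Both differ from $b$. □

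## 4 Label Complexity with Many Actions

We prove the lower bound and the upper bound in turn, and then apply the upper bound to imitation.

### 4.1 Lower Bound

For $d,k\ge3$, put
$$r=\Big\lfloor\frac{d-1}{2}\Big\rfloor,\qquad N=\binom{r+k-3}{k-3}.$$

**Theorem 1.** *Suppose a randomized learner makes at most $Q$ queries and succeeds with probability at least $2/3$ on every instance with a linear expert. Then $Q\ge\frac23N'-1$, where:*

*(a) $N'=N$ for the pool problem, on a fixed pool of $N$ integer vectors;*

*(b) $N'=\min\{N,\lfloor1/(3\epsilon)\rfloor\}$ for the PAC problem with $\epsilon\le1/3$;*

*(c) $N'=\min\{N,\lfloor T^2/(17\epsilon)\rfloor\}$ for imitation with $T\ge2$ and regret $\epsilon\le T/17$.*

For fixed $k$ we have $N=\Theta(d^{k-3})$. Part (c) says that the passive dependence $T^2/\epsilon$ cannot be improved until it reaches this threshold. The hard experts have weights of very different magnitudes, so the theorem is consistent with upper bounds that depend on precision.

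For the proof, identify $\mathbb R^d$ with the polynomials in $t$ of degree less than $d$, and put $m=k-2$. For each of the $N$ vectors $c\in\mathbb Z_{\ge0}^m$ with sum $r$, the pool contains
$$x_c(t)=\prod_{j=1}^m(t-j)^{2c_j}.$$
Let $y(q)$ be the coefficient of $t^{2r}$ in $q$. For $0<\tau<1$, let $f_{c,\tau}$ be the linear classifier with scores
$$s_1(q)=0,\qquad s_{j+1}(q)=-\tau^{-d-1}q(j+\tau)\quad(j\in[m]),$$
$$s_k(q)=y(q)-\sum_{j=1}^m\tau^{1/2-2c_j}\,q(j+\tau).$$
The first $k-1$ scores do not depend on $c$ and are Laurent polynomials in $\tau$. For each $q$, the winner among them is therefore the same for all small $\tau$. Call it $f_0(q)$.

**Lemma 2.** *If $q$ is zero or is not divisible by $x_c$, then $f_{c,\tau}(q)=f_0(q)$ for all sufficiently small $\tau$. Moreover, for small $\tau$, the classifier $f_{c,\tau}$ gives label $k$ to $x_c$ and label $1$ to the rest of the pool.*

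*Proof.* The case $q=0$ is immediate. Otherwise write $q(j+\tau)=a_j\tau^{o_j}(1+o(1))$, with $a_j\ne0$ and $o_j\le d-1$.

Suppose some $a_j<0$. Then $S=\max_js_{j+1}(q)$ tends to infinity, while $s_k(q)\le y(q)+m\tau^2S$. So action $k$ loses.

Suppose all $a_j>0$. Since $x_c$ does not divide $q$, some $o_j\le2c_j-1$. Then $s_k(q)\to-\infty$, and action $k$ again loses.

Every pool polynomial is positive at each $j+\tau$, so $f_0=1$ on the pool. No other pool polynomial is divisible by $x_c$. Finally, $s_k(x_c)=1-O(\tau^{1/2})>0$. □

*Proof of Theorem 1.* Keep any $N'$ of the indices $c$ and their pool points. We first arrange that no output is successful for two different indices, once $\tau$ is small. This is clear in (a). In (b), use the uniform distribution on the $N'$ points. The errors of an output against two different experts then sum to at least $1/N'>2\epsilon$.

In (c), let $z_1,z_2,\dots$ be independent and uniform on the $N'$ points. The state at time $t$ records $z_1,\dots,z_t$ and all earlier actions, and its feature vector is $z_t$. The reward is $1$ if all recorded actions agree with the expert, and $0$ otherwise. The dynamics do not depend on the expert, whose value is $T$. Once an action has been taken at $x_c$, the reward is zero under at least one of the experts $c$ and $c'\neq c$. The two regrets of any policy therefore sum to at least
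$$\sum_{t=0}^{T-1}\big(1-e^{-t/N'}\big)\ \ge\ \frac{T-1}{2}\big(1-e^{-T/N'}\big)\ \ge\ \frac18\min\{T,\,T^2/N'\}\ >\ 2\epsilon .$$

Now fix all the randomness, including samples and simulations, and run the learner for at most $Q$ queries against $f_0$. A nonzero query is divisible by at most one $x_c$, since a common multiple of two has degree at least $2r+2>d-1$. By Lemma 2, for all but $Q$ indices $c$, the run against $f_{c,\tau}$ is identical to this run once $\tau$ is small enough. Its output succeeds for at most one of these indices.

Taking expectations and applying Fatou's lemma, the success probability averaged over $c$ has limit superior at most $(Q+1)/N'$ as $\tau\to0$. Hence $(Q+1)/N'\ge2/3$. □

### 4.2 Upper Bound

We next show that the growth in Theorem 1 is close to the worst possible.

**Theorem 2.** *There is a deterministic learner that solves the pool problem for every conic classifier with at most*
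$$(k\log d)^{O(k)}\,d^{\max\{k,5\}}\,\log n$$
*queries.*

The learner predicts a label for many pool points and checks the prediction by querying a small set whose cone contains them. A failed check must carry useful information, so all these sets will be drawn from one dictionary of bounded size. We construct them with the help of two lemmas.

The first lemma concerns $m$ norms. There need not be a single basis that is well conditioned for all of them, but a short list of bases is enough.

**Lemma 3.** *Let $V$ have dimension at most $d$. Let $U_1,\dots,U_m$ be disjointly indexed families of at most $L$ linear functionals, each family spanning $V^*$, and put $\|z\|_j=\sum_{u\in U_j}|u(z)|$. For any finite $Y\subset V\setminus\{0\}$, there is a list of at most $(d+1)^{m-1}$ bases $B\subset\bigcup_jU_j$ of $V^*$ with the following property. Each $x\in Y$ is served by some listed $B$, meaning that its dual basis $(g_u)_{u\in B}$ satisfies*
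$$\|g_u\|_i\,\|x\|_j\le2L\,\|x\|_i\qquad\text{for all } i,j \text{ and all } u\in B\cap U_j .$$
*For rational input, the list can be found in time $(d+1)^{O(m)}$ times a polynomial in the input length.*

*Proof.* The *profile* of $B$ is the vector of counts $|B\cap U_j|$. There are at most $(d+1)^{m-1}$ profiles. We store at most one basis per profile, starting from a single arbitrary basis. Define the score of $B$ at $x$ as
$$|\det B|\Big/\prod_j\|x\|_j^{|B\cap U_j|}.$$

For $x\in Y$, take the stored basis of highest score. Replacing $u\in B\cap U_j$ by $u'\in U_i$ multiplies the score by $|u'(g_u)|\,\|x\|_j/\|x\|_i$. If all these factors are at most $2$, then summing over $u'\in U_i$ shows that $x$ is served. Otherwise, make an exchange with factor greater than $2$ and store the resulting basis under its profile.

Each such step fills an empty entry or more than doubles the absolute determinant of an entry. The process therefore ends with every point served. For rational input, each entry changes polynomially many times. □

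The second lemma handles sets on which each functional varies by a bounded factor.

**Lemma 4.** *Let $Z\subset\mathbb R^d$ be finite and nonempty, and let $w_1,\dots,w_m$ be functionals with values in $[1,P]$ on $Z$. There is a set $G\subset\mathrm{span}(Z)$ of at most $2d\cdot8^m$ vectors, on which every $w_j$ is positive, such that $Z\subset\mathrm{conv}(G)$. The set $G$ is determined by at most $d$ points of $Z$ and $O(md\log(mdP))$ further bits.*

*Proof.* Use coordinates in a basis of $\mathrm{span}(Z)$ of maximum volume among those drawn from $Z$. By Cramer's rule, points of $Z$ have coordinates in $[-1,1]$. The matrix of the $w_j$ has entries in $[1,P]$. Round them to multiples of $\eta=1/(8md)$ to obtain $\hat W$.

Choose a maximum-volume basis among the columns of $\hat W$, and call these at most $m$ columns the pivots. Every other column $l$ is a combination of the pivots with coefficients in $[-1,1]$. This gives a vector $h_l\in\ker\hat W$ that equals $1$ at $l$, lies in $[-1,1]$ at each pivot, and is zero elsewhere.

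Each $z\in Z$ can be written as $a+\sum_lz_lh_l$, with $a$ supported on the pivots. Since $\hat Wa=\hat Wz\ge1-d\eta$ coordinatewise, $a$ lies in the polytope
$$\{a\in[-d,d]^{\text{pivots}}:\ \hat Wa\ge1/2\}.$$
This polytope is defined by at most $3m$ inequalities, so it has at most $8^m$ vertices.

Let $G$ consist of the vectors $a\pm dh_l$, where $a$ is a vertex. If all columns are pivots, use just the vertices. Then $Z\subset\mathrm{conv}(G)$. Each $g\in G$ has coordinate $\ell_1$ norm at most $3md$, so $w_j(g)\ge1/2-3md\eta>0$. The basis, $\hat W$ and the pivots determine $G$. □

We now combine the lemmas. The difficulty is that the values of the functionals on a pool may span arbitrarily many scales, and the dictionary cannot depend on those scales.

**Proposition 1.** *Let $X$ consist of $n\ge dk$ unit vectors. There is a set $\mathcal D\supset X$ of unit vectors, with $\log|\mathcal D|=O(kd^2\log n)$, that has the following property. Let $I\subset X$ be nonempty, and let $w_1,\dots,w_m$, with $m\le k-1$, be nonnegative on $I$. Then there are $Y\subset I$ and $G\subset\mathcal D$ such that*

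- *$|Y|\ge|I|/\Lambda$, where $\Lambda=(k\log d)^{O(k)}d^{k-2}$;*
- *$|G|\le8^kd^2$ and $Y\subset\mathrm{cone}(G)$;*
- *each $w_j$ is positive on all of $Y\cup G$ or zero on all of $Y\cup G$.*

*Proof.* We split the points of a large subset of $I$ into pieces to which Lemma 4 applies.

*Step 1: a common basis.* Replace $I$ by a subset, at least a $2^{-m}$ fraction of it, on whose points the same functionals vanish. Work in $V=\mathrm{span}(I)$ and discard those functionals. If none remain, take $Y=I$ and let $G$ be a basis drawn from $I$ together with its negatives. Otherwise we may assume that $w_1,\dots,w_m$ are positive on $I$.

Each $w_j$ is interior to the pointed polyhedral cone $\{u\in V^*:u\ge0\text{ on }I\}$. Subtract from $w_j$ small positive multiples of $\dim V$ independent extreme rays of this cone, and apply Carathéodory's theorem to the remainder. This gives
$$w_j=\sum_{u\in U_j}u,$$
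where $U_j$ spans $V^*$ and consists of at most $2d$ functionals lying on extreme rays. In the notation of Lemma 3, $|w_j(z)|\le\|z\|_j$, and $w_j(x)=\|x\|_j$ on $I$.

Apply Lemma 3, take the basis $B$ that serves the most points, and keep those points. Define
$$|z|_j=\sum_{u\in B\cap U_j}|u(z)|,\qquad \kappa_{ij}=\max_{u\in B\cap U_j}\|g_u\|_i,\qquad\rho_{ij}(x)=\frac{\kappa_{ij}w_j(x)}{w_i(x)},$$
where an empty maximum is zero. For all $z\in V$ and all remaining $x$,
$$|w_i(z)|\le\sum_j\kappa_{ij}|z|_j,\qquad|x|_j\le w_j(x),\qquad\rho_{ij}(x)\le4d.\tag{1}$$

*Step 2: groups of functionals.* Put
$$P=24d^2,\qquad\gamma=\frac1{12m},\qquad\theta=\frac{\gamma}{8mP}.$$
For each $x$, form the graph on $[m]$ that joins distinct $i$ and $j$ when $\rho_{ij}(x)\ge\theta$ or $\rho_{ji}(x)\ge\theta$. Choose a spanning forest. Record each of its edges as an ordered pair $(i,j)$ with $\rho_{ij}(x)\ge\theta$, together with the integer $\lfloor m\ln(\rho_{ij}(x)/\theta)\rfloor$.

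There are $(k\log d)^{O(k)}$ possible records. Let $Y$ be the set of points with the most frequent one, so that $|Y|$ is as claimed. Call the components of the forest *groups*. For $x,x'\in Y$,
$$\frac{w_i(x)}{w_j(x)}\le3\,\frac{w_i(x')}{w_j(x')}\qquad\text{if } i,j \text{ are in the same group},\tag{2}$$
$$\kappa_{ij}w_j(x)\le\theta\,w_i(x)\qquad\text{if } i,j\text{ are in different groups}.\tag{3}$$
Inequality (2) holds because each forest edge contributes a factor of at most $e^{1/m}$.

For a group $\Gamma$, let $B_\Gamma=B\cap\bigcup_{j\in\Gamma}U_j$ and $z^\Gamma=\sum_{u\in B_\Gamma}u(z)g_u$. Then $z=\sum_\Gamma z^\Gamma$. By (1) and (3),
$$|w_i(x^\Gamma)-w_i(x)|\le m\theta\,w_i(x)\qquad(x\in Y,\ i\in\Gamma).\tag{4}$$

*Step 3: the pieces.* Write $j(u)$ for the index with $u\in U_{j(u)}$. For $i\in\Gamma$, (1) and (4) give
$$\tfrac12w_i(x)\le w_i(x^\Gamma)\le4d\,w_i(x)\sum_{u\in B_\Gamma}\frac{u(x)}{w_{j(u)}(x)}.$$
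Hence some $u\in B_\Gamma$ satisfies $1\le w_{j(u)}(x)/u(x)\le8d^2$. Choose one and call it the *leader* of $x$ in $\Gamma$. Let $Y_u$ be the set of points that have $u$ as a leader. By (2),
$$w_i(x)/u(x)\ \text{ varies by a factor of at most } P \text{ over } Y_u\qquad(i\in\Gamma).\tag{5}$$

Fix an index $j_\Delta$ in each group $\Delta$. Given a leader $u\in B_\Gamma$ and a group $\Delta\ne\Gamma$, let $\tilde x=\tilde x(u,\Delta)$ minimize $w_{j_\Delta}(x)/u(x)$ over $Y_u$. Put $\mu_i^u=w_i(\tilde x)/u(\tilde x)$ for $i\in\Delta$. Minimality and (2) give
$$\mu_i^u\,u(x)\le3w_i(x)\qquad(x\in Y_u,\ i\notin\Gamma).\tag{6}$$
For $x\in Y_u$, define $e_{\Gamma\Delta}(x)=\dfrac{u(x)}{u(\tilde x)}\,\tilde x^\Delta$. By (1) and (4), for $j\in\Delta$,
$$|e_{\Gamma\Delta}(x)|_j\le\mu_j^uu(x),\qquad|w_j(e_{\Gamma\Delta}(x))-\mu_j^uu(x)|\le m\theta\,\mu_j^uu(x).\tag{7}$$
The pieces of $x$ are
$$p_\Gamma(x)=x^\Gamma+\gamma\sum_{\Delta\ne\Gamma}\big(e_{\Gamma\Delta}(x)-e_{\Delta\Gamma}(x)\big).$$
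The correction terms cancel in the sum over groups, so $\sum_\Gamma p_\Gamma(x)=x$.

*Step 4: the values of a piece.* Let $u\in B_\Gamma$, $x\in Y_u$ and $p=p_\Gamma(x)$.

First take $i\in\Gamma$. By (6) and (7), each $e_{\Delta\Gamma}(x)$ has $w_i$-value at most $4w_i(x)$ in absolute value. By (1), (3), (6) and (7), the terms $e_{\Gamma\Delta}(x)$ have total $w_i$-value at most $3m\theta\,w_i(x)$ in absolute value. Together with (4), this gives
$$|w_i(p)-w_i(x)|\le(m\theta+4m\gamma+3m\gamma\theta)\,w_i(x)\le\tfrac12w_i(x).\tag{8}$$

Next take $i\in\Delta\ne\Gamma$, and let $\tilde x=\tilde x(u,\Delta)$. For $j\in\Gamma$, (1) and (5)–(7) give
$$|p|_j\le(1+3m\gamma)\,w_j(x)\le2P\,u(x)\,w_j(\tilde x)/u(\tilde x).$$
For $j\notin\Gamma\cup\Delta$, use (7) and then apply (6) to $\tilde x$:
$$|p|_j\le\gamma\mu_j^uu(x)\le3\gamma\,u(x)\,w_j(\tilde x)/u(\tilde x).$$
By (3) at $\tilde x$, every $j\notin\Delta$ therefore has $\kappa_{ij}|p|_j\le2P\theta\,\mu_i^uu(x)$. Since $p^\Delta=\gamma e_{\Gamma\Delta}(x)$, we obtain
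$$|w_i(p)-\gamma\mu_i^uu(x)|\le(\gamma m\theta+2mP\theta)\,\mu_i^uu(x)\le\tfrac12\gamma\mu_i^uu(x).\tag{9}$$

By (5), (8) and (9), each $w_i$ is positive and varies by a factor of at most $3P$ on the set
$$Z_u=\{p_\Gamma(x)/u(x):x\in Y_u\}.$$
Rescale the $w_i$ and apply Lemma 4 to each nonempty $Z_u$. Let $G$ be the union of the at most $d$ resulting sets, normalized to unit length. It has the required size and signs. Its cone contains every piece, and hence contains $Y$.

*Step 5: the dictionary.* Let $\mathcal D$ contain $\pm X$ and every unit vector that this construction can produce, for any $I$ and any functionals. Such a vector is determined by the following data.

- The space $V$, given by at most $d$ pool points.
- The members of $B$ up to positive scaling. Each lies on an extreme ray, so it is given by at most $d-1$ pool points spanning its kernel in $V$, and a sign.
- The number $m$, the indices $j(\cdot)$, the groups and the leader $u$.
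- The at most $d$ points of $Z_u$ used by Lemma 4. Each is given by a pool point, its at most $m$ leaders, and at most $2m$ pool points $\tilde x$.
- The further bits of Lemma 4, and an index into the set that it returns.

The actual scales of the members of $B$ are not needed. They do not affect the projections $z^\Gamma$ or the ratios $u(x)/u(\tilde x)$, and they change $Z_u$ only by a common positive factor. The description has $O(kd^2\log n)$ bits. □

We can now analyze the learner.

*Proof of Theorem 2.* If $n<dk$, query the whole pool. Otherwise normalize the pool and take $\mathcal D$ from Proposition 1. Let $H$ be the set of separable labelings of $\mathcal D$ that agree with the answers so far. By Lemma 1, it contains the true labeling.

A separable labeling is determined by the dichotomies of its $\binom k2$ separators, because a point's label is the unique action that wins all its comparisons. By Sauer's lemma, the initial set $H_0$ satisfies
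$$\log|H_0|\le k^2d\log(|\mathcal D|+1)=O(k^3d^3\log n).$$
While the set $R$ of unlabeled pool points is nonempty, the learner does one of two things.

*Case 1: some $q\in\mathcal D$ has no label shared by more than a $1-\frac1{d+1}$ fraction of $H$.* Query $q$. This can happen at most $(d+1)\ln|H_0|$ times.

*Case 2: every $q\in\mathcal D$ has such a label $h(q)$.* By a union bound, on any $d+1$ points some member of $H$ agrees with $h$. For $a<b$, consider the constraints $w(q)\ge0$ for $h(q)=a$ and $w(q)\le-1$ for $h(q)=b$. Any $d+1$ of them are feasible, so by Helly's theorem all of them are. Thus $h$ is separable.

Let $a$ be the most frequent value of $h$ on $R$, and let $I=R\cap h^{-1}(a)$. Orient the $k-1$ separators involving $a$ so that they are nonnegative on class $a$, and obtain $Y$ and $G$ from Proposition 1. Each separator has the same sign on $G$ as on $Y$, which rules out every label other than $a$. So $h=a$ on $G$.

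Query all of $G$. If every answer is $a$, give $Y$ the label $a$. This is correct and removes at least a $1/(k\Lambda)$ fraction of $R$. Otherwise some answer contradicts $h$, and $H$ loses at least half of its members.

The total number of queries is at most
$$(d+1)\ln|H_0|+8^kd^2\big(\log_2|H_0|+k\Lambda\ln n+1\big),$$
which is within the stated bound. □

### 4.3 Imitation Learning

Write $C(d,k)=(k\log d)^{O(k)}d^{\max\{k,5\}}$.

**Corollary 1.** *For linear experts and $\epsilon,\delta\le1/2$, we have $N_a(\epsilon,\delta)\le C(d,k)\log\frac1{\epsilon\delta}$. In every MDP, a stationary linear policy with regret at most $\epsilon$ can be found, with probability at least $1-\delta$, using $C(d,k)\,T\log\frac{T}{\epsilon\delta}$ queries.*

*Proof.* Linear classifiers produce at most $(k^2n+1)^{kd}$ labelings of $n$ points, by Sauer's lemma applied to the pairwise comparisons. By the standard bound for consistent learners (Blumer et al., 1989), a sample of size $n=\mathrm{poly}(k,d,1/\epsilon,\log(1/\delta))$ therefore suffices. Label it using Theorem 2 and return a consistent linear classifier.

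For imitation we use Theorem 1 of Judah et al. (2012). It states that RAIL, given an i.i.d. learner with parameters $(\epsilon',\delta/T)$, makes $T$ calls to it and returns a stationary policy of regret at most $\epsilon'T^3$ with probability at least $1-\delta$. Its proof uses only the error guarantee of that learner. Take $\epsilon'=\epsilon/T^3$. □

## 5 Polynomial-Time Instantiation

The learner of Theorem 2 votes over an exponentially large dictionary. We now replace voting by perceptron updates, at the price of a constant factor in the exponent.

**Theorem 3.** *There is a randomized learner that always solves the pool problem for a conic classifier and a rational pool, using $d^{O(k)}\log n$ queries. Its expected running time is $d^{O(k)}$ times a polynomial in the encoding length of the pool. The number of queries does not depend on that length.*

We use the following result of Diakonikolas et al. (2023). Given a finite nonempty set $Y$ of nonzero rational vectors in $\mathbb R^d$, a randomized polynomial-time algorithm finds, with high probability, a subspace $V$ of some dimension $r\ge1$ and an isomorphism $F:V\to\mathbb R^r$ such that $|Y\cap V|\ge r|Y|/d$ and
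$$\frac1{|Y\cap V|}\sum_{x\in Y\cap V}\frac{\langle v,Fx\rangle^2}{\|Fx\|_2^2}\ge\frac{\|v\|_2^2}{2r}\qquad\text{for all }v\in\mathbb R^r .$$
The output can be checked, so we repeat the algorithm until it succeeds.

Each summand is at most $\|v\|_2^2$, so at least a $1/(4r)$ fraction of the summands are at least $\|v\|_2^2/(4r)$. Consequently, whenever $\|v\|_\infty=1$, there is a sign $\sigma$ for which at least $|Y|/(8d)$ points of $Y\cap V$ satisfy
$$\sigma\langle v,Fx\rangle\ge\frac{\|Fx\|_{\ell_1}}{2d}.\tag{10}$$

We also split the nonzero points of class $1$ by the sign of their first nonzero coordinate. This gives $k+1$ classes, each closed under addition and positive scaling, and none containing zero. By Gordan's theorem, any two finite sets taken from different classes are strictly separated by a linear functional.

Put $\beta=1/(4d^3)$. Each *round* starts from the set $Y_0$ of unlabeled points and proceeds as follows.

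1. **Eliminate classes.** Run a knockout tournament with levels $j=1,\dots,k$. Level $j$ pairs the current survivor $a$ with a new class $b$. It computes $V_j$ and $F_j$ for $Y_{j-1}$, and it holds a guess $v_j$ with $\|v_j\|_\infty=1$. Let $\sigma_j$ and $Y_j$ be the sign and the points given by (10). Eliminate $b$ if $\sigma_j=+1$, and eliminate $a$ otherwise.

2. **Build a certificate.** Find a set $G$ of nonzero vectors in $\mathrm{span}(Y_k)$ whose cone contains at least a $(d+1)^{-k}$ fraction of $Y_k$, and such that
$$\sigma_j\langle v_j,F_jg\rangle\ge\beta\,\|F_jg\|_{\ell_1}\qquad(g\in G,\ j\in[k]).\tag{11}$$

3. **Query $G$.** If every answer is the final survivor, label the pool points in $\mathrm{cone}(G)$ and end the round. Otherwise some $g$ has a label that was eliminated at some level $j$. Call this a *mistake* of level $j$. Update $v_j$ as described below, recompute $\sigma_j$ and $Y_j$, restart all later levels, and return to step 2.

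The guesses of a level visit the faces of the cube $[-1,1]^{\dim V_j}$ obtained by fixing one coordinate at $\pm1$. They start at the center of a face and move to the next face after $8d/\beta^2+1$ mistakes. After any other mistake, put $z=\sigma_jF_jg/\|F_jg\|_{\ell_1}$. The new guess is $v_j-\beta z$, projected onto the current face and rounded to the nearest multiples of $\beta^2/(8d)$.

*Proof of Theorem 3.* We first implement step 2. On $\mathrm{span}(Y_k)$, put $\|z\|_j=\|F_jz\|_{\ell_1}$ and $\lambda_j(z)=\sigma_j\langle v_j,F_jz\rangle$. Apply Lemma 3 with $U_j$ the coordinates of $F_j$, and take the basis that serves the most points. Let $E=\{\pm g_u\}$.

Each served point can be written as $x=\sum_{e\in E}c_ee$, with $c\ge0$ and $\sum_ec_e\|e\|_j\le2d^2\|x\|_j$ for all $j$. By (10), its coefficient vector lies in the cone
$$\Big\{c\ge0:\ \sum_ec_e\big(\lambda_j(e)-\beta\|e\|_j\big)\ge0\ \text{ for all }j\in[k]\Big\}.$$
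An extreme ray of this cone is determined by making all but $k+1$ of its inequalities tight. There are thus at most $\binom{2d+k}{k+1}\le(2d)^{k+1}$ extreme rays, and they can be enumerated. Let $G$ consist of their images $g=\sum_ec_ee$. Then $\mathrm{cone}(G)$ contains the served points. Moreover, $\lambda_j(g)\ge\beta\sum_ec_e\|e\|_j>0$, which gives both $g\ne0$ and (11).

Next we show that a level never exhausts its faces between restarts. Suppose it did. All its mistakes have label $a$ or $b$. Take a functional that is positive on those labeled $a$ and negative on those labeled $b$. It is nonzero on $V_j$, so after scaling it equals $\langle v^*,F_j\,\cdot\rangle$ there, with $v^*$ on some face of the cube.

At every mistake we have $\langle v_j,z\rangle\ge\beta$, $\langle v^*,z\rangle<0$ and $\|z\|_2\le1$. On the face containing $v^*$, the step therefore lowers the squared Euclidean distance to $v^*$ by at least $\beta^2$. Projection does not increase this quantity, and rounding adds at most $\beta^2/4$. It starts at no more than $4d$, so this face sees at most $8d/\beta^2$ mistakes. This is a contradiction.

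Each level thus makes at most $M=O(d^8)$ mistakes between restarts. Every failed certificate increases the vector of the levels' mistake counts lexicographically. A round therefore ends after at most $(M+1)^k$ certificates, using $d^{O(k)}$ queries. It correctly labels at least a $(8d)^{-k}(d+1)^{-k}$ fraction of the remaining pool, so $d^{O(k)}\log n$ rounds suffice.

Finally, each $F_j$ is computed from a subset of the original pool, and each $v_j$ lies on a fixed grid. All numbers therefore have polynomial encoding length, which gives the time bound. □

A consistent linear classifier can be found by linear programming. For rational features and fixed $k$, Corollary 1 therefore holds in expected polynomial time, with $d^{O(k)}$ in place of $C(d,k)$.

## 6 Summary

We studied the i.i.d. learner that the reduction of Judah et al. (2012) requires for linear policies. With constructed queries, exponential savings in $1/\epsilon$ are possible under every distribution and for every fixed number of actions, in polynomial time. Their price is a power of the dimension whose exponent, for $k\ge5$, lies between $k-3$ and $k$. We have not determined the exact exponent. Nor does our lower bound show that this power of $d$ must multiply the factors $T$ and $\log(1/\epsilon)$ rather than add to them.
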